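\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\bf No relaxation gap for locally quasi-dissipative evolution equations in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a locally quasi-dissipative evolution equation in a separable Banach space has an exact linear reformulation on probability measures. For every initial distribution on the domain of the flow, the push-forward by the flow is the only solution of a Liouville inequality. The operator may be multivalued and non-maximal, and no moment bound, integrability of the vector field or continuity in time is assumed. This extends a Hilbert space theorem of Chhatoi, Henrion, Marx and Seguin to a class containing scalar conservation laws and the Korteweg-de Vries and Kuramoto-Sivashinsky equations. For the usual Liouville equation of a maximal dissipative operator in a Hilbert space, we show that a relaxation gap can occur, even on a compact set, and that a single energy inequality is necessary and sufficient to exclude it. We also obtain a convergent moment-SOS hierarchy for non-polynomial operators.
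\end{abstract}

\section{Introduction}

The {\it moment-SOS hierarchy} \cite{hkl} bounds the value of a non-convex optimization problem by solving semidefinite programs of growing size. It operates on a linear problem whose unknowns are measures. The bounds can therefore reach the original value only if passing to measures has not lowered it, that is, if there is no {\it relaxation gap}.

For nonlinear partial differential equations (PDEs), one may use measures on a finite-dimensional space. A gap is then possible \cite{kr}. It has been excluded for scalar conservation laws \cite{mwhl} and, recently, for scalar reaction-diffusion equations with a prescribed initial condition \cite{lffhk}.

One may instead use measures on the function space itself, governed by the Liouville equation \cite{fmrt,hikv}. Chhatoi, Henrion, Marx and Seguin \cite[Theorem 1]{chms} consider a single-valued, maximal operator $f$ in a Hilbert space, quasi-dissipative with constant $a$. They state the Wasserstein estimate
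\[
W_2(\check\mu_t,\hat\mu_t)\le e^{at}W_2(\check\mu_0,\hat\mu_0)
\]
for solutions of the Liouville equation, and deduce that there is no gap. Their proof differentiates $W_2$ along the solutions. It uses finite second moments and the integrability of $|f|^2$ with respect to $\mu_t\,dt$, although these are not listed as hypotheses. They leave open the case of locally quasi-dissipative operators, naming conservation laws and the Korteweg-de Vries and Kuramoto-Sivashinsky equations.

Other uniqueness results for the Liouville equation require a norm of the vector field to be integrable, so that a superposition principle yields solutions of the PDE \cite{at,al}, or require suitable finite-dimensional approximations of the field \cite{bdrs}. A different approach uses inequalities. Those of \cite{flm} for scalar conservation laws and of \cite{lmp} for the Euler equations ask for the existence of decompositions of the unknown measure. Those of \cite{css}, in Hilbert spaces, involve optimal transport plans. Neither kind is an explicit list of linear constraints. The closest abstract result is due to Andreianov and Karimou Gazibo \cite[Section 4.1]{ag}. They average B\'enilan's integral inequality and prove concentration for $m$-accretive operators in Banach spaces, when the initial condition is a single point. For other initial measures, which are needed to optimize over initial conditions, this averaged inequality does not give uniqueness (Remark \ref{rem:one}).

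In this paper we prove the following results.
\begin{itemize}
\item In every separable Banach space, and for every locally quasi-dissipative operator, an explicit family of linear inequalities characterizes the push-forward of an arbitrary initial measure on the domain of the flow (Theorem \ref{thm:main}). This contains \cite[Theorem 1]{chms}, read with the integrability that its proof uses. It gives all the distances $W_p$, and it covers the three equations named above.
\item In the setting of \cite{chms}, a solution of the Liouville equation with bounded second moments is the push-forward if and only if it satisfies one scalar energy inequality. The energy defect bounds the error in general (Theorem \ref{thm:energy}).
\item In Hilbert spaces, the linear inequalities yield a convergent moment-SOS hierarchy, whether or not the operator is polynomial (Theorem \ref{thm:sos}).
\item The Liouville equation alone can have a gap, even when all its integrals converge absolutely (Theorem \ref{thm:gap}). So the statement of \cite[Theorem 1]{chms} does need an additional hypothesis.
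\end{itemize}

Several ingredients are classical. Our inequalities lift those of B\'enilan \cite{ben}, and increasing functions of the norm serve as test functions for viscosity solutions in \cite{clions}. The averaging argument of Lemma \ref{lem:avg} is a dual form of the estimates of Kobayashi \cite{kob} and Crandall and Evans \cite{ce}. Mean energy inequalities and the accretion property \eqref{accretion} come from the statistical theory of the Navier-Stokes equations \cite{fmrt,frt}.

Section \ref{sec:eq} describes the equations and Section \ref{sec:ex} gives examples. The linear formulations are in Section \ref{sec:lin} and the main results in Section \ref{sec:main}. Section \ref{sec:sos} treats the hierarchy, Section \ref{sec:gap} the counterexample, and Section \ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Locally quasi-dissipative evolution equations}\label{sec:eq}

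Let $\X$ be a real separable Banach space with norm $|\cdot|$. We write $\Hs$ instead of $\X$ for a Hilbert space. An operator $f$, possibly multivalued, is identified with its non-empty graph in $\X\times\X$, and $D(f)$ is its domain. We study
\begin{equation}\label{ode}
\dot y(t)\in f(y(t)),\quad y(0)=y_0,\quad t\in[0,1].
\end{equation}
The right directional derivative of the norm is
\[
[z,v]:=\lim_{h\downarrow0}\frac{|z+hv|-|z|}{h}=\inf_{h>0}\frac{|z+hv|-|z|}{h}.
\]
It is upper semicontinuous, subadditive in $v$, and bounded in absolute value by $|v|$. In a Hilbert space, $|z|\,[z,v]=\scal{z}{v}$.

\begin{definition}[Locally quasi-dissipative]\label{def:qd}
The operator $f$ is locally quasi-dissipative with rate $a:D(f)\to[0,\infty)$ if
\begin{equation}\label{qd}
-[z-x,v-w]\le a(x)|z-x|\quad\text{for all }(x,v),(z,w)\in f.
\end{equation}
It is quasi-dissipative if $a$ is constant, and maximal if moreover $I-hf$ is onto for all small $h>0$.
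\end{definition}

In a Hilbert space, \eqref{qd} reads $\scal{z-x}{w-v}\le a(x)|z-x|^2$. The name is borrowed from \cite[Chapter 6]{ik}, where the constant depends on a sublevel set containing both $x$ and $z$. The restriction of such an operator to any sublevel set satisfies Definition \ref{def:qd}. Restrictions are allowed here because we do not need maximality.

For $(x,v)\in f$ and every $z\in\X$, let
\[
G_{x,v}(z):=a(x)|z-x|+[z-x,v].
\]
By subadditivity, \eqref{qd} implies
\begin{equation}\label{major}
-[z-x,-w]\le G_{x,v}(z)\quad\text{for all }(z,w)\in f.
\end{equation}

\begin{definition}[Mild solution]\label{def:mild}
Let $\beta\ge0$. A function $y\in\C([0,1],\X)$ is a mild solution of class $\beta$ if for every $\epsilon>0$ there are times $0=t_0<\dots<t_n=1$, with $h_k:=t_k-t_{k-1}\le\epsilon$, and pairs $(x_k,v_k)\in f$, $0\le k\le n$, such that
\[
a(x_k)\le\beta,\qquad |x_k-y(t_k)|\le\epsilon,\qquad \sum_{k=1}^n|x_k-x_{k-1}-h_kv_k|\le\epsilon.
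\]
\end{definition}

These are the usual mild solutions for the restriction of $f$ to $\{a\le\beta\}$, which is quasi-dissipative. By \cite{ben,kob}, any two of them satisfy
\begin{equation}\label{lip}
|\check y(t)-\hat y(t)|\le e^{\beta t}|\check y(0)-\hat y(0)|.
\end{equation}
Let $\Y_\beta$ be the set of their initial values. It is closed, by \eqref{lip} and because Definition \ref{def:mild} is stable under uniform limits. On $\Y:=\bigcup_{\beta\in\N}\Y_\beta$, the flow $\Sg(t)y_0:=y(t)$ is thus a well-defined Borel map.

If $f$ is quasi-dissipative and maximal, then $\Y=\Y_a=\overline{D(f)}$ by the Crandall-Liggett theorem \cite{cl}. If moreover the space is Hilbert and $y_0\in D(f)$, the mild solution is strong: it is Lipschitz and satisfies \eqref{ode} almost everywhere \cite[Chapter IV]{sho}.

\section{Examples}\label{sec:ex}

\subsection{Scalar conservation laws}

Let $\X=L^1(\R^d)$ and $F\in\C^1(\R,\R^d)$. The closure of the entropy realization of $y\mapsto-\mathrm{div}\,F(y)$ is densely defined and maximal with $a=0$. For bounded data its mild solutions are the entropy solutions \cite{cra}. Here $\Y_0=\X$, so solutions with shocks are included.

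\subsection{Korteweg-de Vries and Kuramoto-Sivashinsky}

Let $\Hs=L^2(\mathbb T)$ and $f(y)=Ay-yy'$, where $Ay=-y'''$ on $H^3(\mathbb T)$, or $Ay=-y''''-y''$ on $H^4(\mathbb T)$. In both cases $\scal{u}{Au}\le|u|^2/4$. With $u=z-x$, integration by parts gives
\[
\scal{u}{zz'-xx'}=\int_{\mathbb T}u\,(xu'+x'u+uu')=\frac12\int_{\mathbb T}x'u^2 .
\]
Hence \eqref{qd} holds with $a(x)=\frac14+\frac12\|x'\|_\infty$. A smooth solution is mild: take $x_k=y(t_k)$ and $v_k=\dot y(t_k)$. By global well-posedness \cite{bs,tem}, $\Y$ contains $\C^\infty(\mathbb T)$.

\section{Linear measure formulation and notions of solutions}\label{sec:lin}

Measures on $\X$ are Borel probability measures. Narrow convergence means convergence against bounded norm-continuous functions.

A {\it cylindrical function} is $\phi(t,z)=\psi(t,\pi_1(z),\dots,\pi_d(z))$, with $\pi_i\in\X^*$ and $\psi\in\C_c^\infty([0,1]\times\R^d)$.

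\begin{definition}[Cylindrical measure-valued solution]\label{def:cyl}
A cylindrical solution is a narrowly continuous curve $(\mu_t)_{t\in[0,1]}$, together with a Borel field $w(t,z)$ that belongs to $f(z)$ for $\mu_t\,dt$-almost every $(t,z)$, such that
\begin{equation}\label{scalar}
\int_0^1\!\!\int|\pi(w)|\,d\mu_t\,dt<\infty\quad\text{for every }\pi\in\X^*
\end{equation}
and such that the Liouville equation
\begin{equation}\label{liouville}
\int\phi(T,\cdot)\,d\mu_T-\int\phi(0,\cdot)\,d\mu_0=\int_0^T\!\!\int\big(\partial_t\phi+\scal{\partial_z\phi}{w}\big)\,d\mu_t\,dt
\end{equation}
holds for all $T\in(0,1]$ and all cylindrical $\phi$.
\end{definition}

For single-valued $f$ in a Hilbert space and $\mu_0(D(f))=1$, this is the notion of strong measure-valued solution of \cite{chms}, with \eqref{scalar} ensuring that the integrals converge absolutely.

We now replace linear functionals by distances. A {\it radial function} on $[0,T]$ is given by pairs $(x_i,v_i)\in f$, $1\le i\le d$, and a function $\psi(t,r)$ in $\C^1([0,T]\times[0,\infty)^d)$ that is non-decreasing in each $r_i$. We set
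\[
\phi(t,z):=\psi(t,|z-x_1|,\dots,|z-x_d|),\qquad
\Lo\phi:=\partial_t\psi+\sum_{i=1}^d\partial_{r_i}\psi\;G_{x_i,v_i}(z),
\]
with the derivatives of $\psi$ evaluated at the same point as $\psi$. We call $\phi$ a {\it radial test function} if $\psi$ equals a constant whenever $\min_ir_i$ is large enough. In that case $\phi$ is bounded and continuous, and $\Lo\phi$ is bounded and upper semicontinuous on the whole of $[0,T]\times\X$.

\begin{definition}[Integral measure-valued solution]
An integral solution is a Borel family $(\mu_t)_{t\in[0,1]}$ such that the Liouville inequality
\begin{equation}\label{ineq}
\int\phi(T,\cdot)\,d\mu_T-\int\phi(0,\cdot)\,d\mu_0\le\int_0^T\!\!\int\Lo\phi\,d\mu_t\,dt
\end{equation}
holds for all $T\in(0,1]$ and all radial test functions on $[0,T]$.
\end{definition}

These constraints are linear in $\mu$ and make sense for arbitrary measures, including those that give no mass to $D(f)$.

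\begin{lemma}\label{lem:cons}
Let $f$ be locally quasi-dissipative.
\begin{enumerate}
\item[(i)] If $\mu_0(\Y)=1$, then $\Sg(t)_\#\mu_0$ is an integral solution.
\item[(ii)] A cylindrical solution with $\int_0^1\!\int|w|\,d\mu_t\,dt<\infty$ is an integral solution.
\item[(iii)] If integral solutions $\mu^n_t$ converge narrowly to $\mu_t$ for every $t$, then $\mu_t$ is an integral solution.
\end{enumerate}
\end{lemma}

Thus the strong solutions of \cite{chms} with an integrable field, and the generalized solutions defined there as their narrow limits, are integral solutions.

\begin{remark}\label{rem:one}
Testing only with the distances themselves, as in \cite{ag}, is not enough for general initial measures. Take $\X=\R$, $f=0$ and $\mu_t=\frac12(\delta_{1-t}+\delta_{t-1})$. Then $\int|z-x|\,d\mu_t=\max(|x|,1-t)$ is non-increasing for every $x$, but $\mu_t$ is not constant.
\end{remark}

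\section{Main results: no relaxation gap}\label{sec:main}

Both theorems of this section use the next lemma. It approximates the distance to a moving trajectory by an average of distances to finitely many fixed points.

\begin{lemma}\label{lem:avg}
Let $y$ be a mild solution of class $\beta$, let $T\in(0,1]$ and $\eta>0$. There are finitely many pairs $(x_k,v_k)\in f$ with $a(x_k)\le\beta$, smooth functions $p_k\ge0$ on $[0,T]$ with $\sum_kp_k=1$, and a continuous function $\theta\ge0$ with $\int_0^T\theta\le\eta$, such that
\begin{equation}\label{ends}
\sum_kp_k(t)|x_k-y(t)|^2\le\eta^2\quad\text{for }t\in\{0,T\}
\end{equation}
and, for $q\in\{1,2\}$, $t\in[0,T]$ and $z\in\X$ (with $0^0=1$),
\begin{equation}\label{transport}
\sum_k\Big(\dot p_k(t)|z-x_k|^q+q\,p_k(t)|z-x_k|^{q-1}[z-x_k,v_k]\Big)\le\theta(t)(1+|z|)^{q-1}.
\end{equation}
\end{lemma}

\subsection{The Liouville inequality}

For $1\le p\le\infty$, let $W_p(\mu,\nu)\in[0,\infty]$ be the infimum of the $L^p$ norm of $|z_1-z_2|$ over all couplings of $\mu$ and $\nu$.

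\begin{theorem}\label{thm:main}
Let $f$ be a locally quasi-dissipative operator in a separable Banach space. Every integral solution satisfies
\begin{equation}\label{dom}
\mu_t\ge\Sg(t)_\#(\mu_0|_{\Y})\quad\text{for all }t\in[0,1].
\end{equation}
If $\mu_0(\Y)=1$, then $\Sg(t)_\#\mu_0$ is the unique integral solution starting from $\mu_0$. If $\check\mu_0$ and $\hat\mu_0$ are concentrated on $\Y_\beta$, the corresponding solutions satisfy
\begin{equation}\label{wp}
W_p(\check\mu_t,\hat\mu_t)\le e^{\beta t}\,W_p(\check\mu_0,\hat\mu_0),\qquad 1\le p\le\infty .
\end{equation}
\end{theorem}

\begin{proof}
Fix $T\in(0,1]$. To prove \eqref{dom} at time $T$ we use only the following consequence of \eqref{ineq}:
\begin{equation}\label{order}
\int\phi(T,\cdot)\,d\mu_T\le\int\phi(0,\cdot)\,d\mu_0\quad\text{for radial test functions with }\Lo\phi\le0.
\end{equation}

{\it Step 1: one trajectory.} Let $\xi\in\Y_\beta$ and $\eta>0$. Apply Lemma \ref{lem:avg} to $y(t)=\Sg(t)\xi$ and define the radial function
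\[
V_\xi(t,z):=e^\beta\int_t^T\theta(s)\,ds+e^{\beta(T-t)}\sum_kp_k(t)|z-x_k|.
\]
Since $a(x_k)\le\beta$, inequality \eqref{transport} with $q=1$ gives
\[
\Lo V_\xi\le-e^\beta\theta+e^{\beta(T-t)}\theta\le0.
\]
By \eqref{ends} and the Cauchy-Schwarz inequality, $\sum_kp_k(t)|x_k-y(t)|\le\eta$ for $t\in\{0,T\}$. Hence
\begin{equation}\label{V}
V_\xi(0,z)\le e^\beta(|z-\xi|+2\eta),\qquad V_\xi(T,z)\ge|z-\Sg(T)\xi|-\eta.
\end{equation}

{\it Step 2: a compact set of trajectories.} Let $K\subset\Y_\beta$ be non-empty and compact, and let $\xi_1,\dots,\xi_m\in K$ be an $\eta$-net of $K$. Put $\delta:=3e^\beta\eta$. Take a smooth non-decreasing function $\chi$ equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[2\delta,\infty)$, and set
\[
\phi:=\prod_{j=1}^m\chi(V_{\xi_j}).
\]
This function is non-decreasing in each of the distances involved, and it equals $1$ when they all exceed $2\delta$. It is therefore a radial test function, and
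\[
\Lo\phi=\sum_j\chi'(V_{\xi_j})\Big(\prod_{i\ne j}\chi(V_{\xi_i})\Big)\Lo V_{\xi_j}\le0.
\]
By \eqref{V}, $\phi(0,z)=0$ for $z\in K$, and $\phi(T,z)=1$ when $\mathrm{dist}(z,\Sg(T)K)\ge3\delta$. Since $0\le\phi\le1$, \eqref{order} yields
\[
\mu_T\{z:\mathrm{dist}(z,\Sg(T)K)\ge3\delta\}\le1-\mu_0(K).
\]
The set $\Sg(T)K$ is compact by \eqref{lip}. Letting $\eta\to0$, we obtain
\begin{equation}\label{accretion}
\mu_T(\Sg(T)K)\ge\mu_0(K).
\end{equation}

{\it Step 3: conclusion.} Let $B\subset\X$ be a Borel set. By \eqref{accretion}, $\mu_T(B)\ge\mu_0(K)$ for every compact $K\subset\Y_\beta\cap\Sg(T)^{-1}B$. Taking the supremum over $K$ and $\beta$ and using the inner regularity of $\mu_0$ proves \eqref{dom}.

If $\mu_0(\Y)=1$, both sides of \eqref{dom} have mass one, so they are equal. Existence is Lemma \ref{lem:cons}(i). Finally, pushing any coupling of $\check\mu_0$ and $\hat\mu_0$ forward by $(\Sg(t),\Sg(t))$ and using \eqref{lip} gives \eqref{wp}.
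\end{proof}

\begin{corollary}[No relaxation gap]
Let $f$ be locally quasi-dissipative, let $K\subset\Y$ be a Borel set, and let $c_0,c_1$ be bounded Borel functions. Then
\[
\inf_{y_0\in K}\Big(\int_0^1c_0(t,\Sg(t)y_0)\,dt+c_1(\Sg(1)y_0)\Big)
=\inf_\mu\Big(\int_0^1\!\!\int c_0\,d\mu_t\,dt+\int c_1\,d\mu_1\Big),
\]
where $\mu$ ranges over the integral solutions with $\mu_0(K)=1$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, the cost of $\mu$ is the $\mu_0$-average of the costs of trajectories, and every $\delta_{\Sg(t)y_0}$ with $y_0\in K$ is feasible.
\end{proof}

\subsection{The Liouville equation}

We return to equation \eqref{liouville} in a Hilbert space, without assuming that $|w|$ is integrable. For a cylindrical solution with $\sup_t\int|z|^2d\mu_t<\infty$, define the {\it energy defect}
\[
E_\beta(T):=e^{-2\beta T}\!\int|z|^2d\mu_T-\int|z|^2d\mu_0-2\int_0^T\!\!\int e^{-2\beta t}\big(\scal{z}{w}-\beta|z|^2\big)\,d\mu_t\,dt.
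\]
It is well defined in $(-\infty,+\infty]$. Indeed, for a fixed $(x,v)\in f$ we have $\scal{z}{w}\le\scal{x}{w}+\scal{z-x}{v}+a(x)|z-x|^2$, and the right-hand side is integrable by \eqref{scalar}.

\begin{theorem}\label{thm:energy}
Let $f$ be locally quasi-dissipative in $\Hs$, and let $\mu_t$ be a cylindrical solution with bounded second moments.
\begin{enumerate}
\item[(i)] For every measure $\nu$ on $\Y_\beta$ with finite second moment and every $T\in(0,1]$,
\[
e^{-2\beta T}\,W_2^2(\mu_T,\Sg(T)_\#\nu)\le W_2^2(\mu_0,\nu)+E_\beta(T).
\]
\item[(ii)] Suppose that $f$ is single-valued and maximal with constant rate $a$, and that $\mu_0(D(f))=1$. Then $\mu_t=\Sg(t)_\#\mu_0$ for all $t\in[0,1]$ if and only if $E_a(1)\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume that $E_\beta(T)<\infty$, so that $\scal{z}{w}$ is integrable up to time $T$. By \eqref{lip} and the $W_2$-density of finitely supported measures, we may also assume that $\nu=\sum_{j=1}^m\nu_j\delta_{\xi_j}$ with $\xi_j\in\Y_\beta$. Given $\eta>0$, apply Lemma \ref{lem:avg} to each $\Sg(t)\xi_j$ and put
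\[
Q_j(t,z):=e^{-2\beta t}\sum_kp^j_k(t)|z-x^j_k|^2 .
\]
For $(z,w)\in f$ we have $\scal{z-x^j_k}{w}-\beta|z-x^j_k|^2\le\scal{z-x^j_k}{v^j_k}$. So \eqref{transport} with $q=2$ gives
\begin{equation}\label{Q}
\partial_tQ_j+\scal{\partial_zQ_j}{w}\le\theta_j(t)(1+|z|).
\end{equation}

Fix $u\in\R^m$ and consider the smoothed minimum
\[
\phi:=-\eta\log\sum_j\exp\big(-(Q_j-u_j)/\eta\big).
\]
Its differential is a convex combination of those of the $Q_j$. All the $Q_j$ have the same quadratic part, so $\phi_0:=\phi-e^{-2\beta t}|z|^2$ is a smoothed minimum of functions affine in $z$. Thus $\phi_0$ is a smooth function of $t$ and of a finite-dimensional projection $Pz$, with $\partial_z\phi_0$ bounded and $|\phi_0|+|\partial_t\phi_0|\le C(1+|Pz|)$.

Multiply $\phi_0$ by a cutoff function of $Pz/R$ and let $R\to\infty$. Dominated convergence and \eqref{scalar} show that \eqref{liouville} holds for $\phi_0$. Adding the definition of $E_\beta(T)$ and using \eqref{Q}, we get
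\begin{align*}
\int\phi(T,\cdot)\,d\mu_T-\int\phi(0,\cdot)\,d\mu_0
&=E_\beta(T)+\int_0^T\!\!\int\big(\partial_t\phi+\scal{\partial_z\phi}{w}\big)\,d\mu_t\,dt\\
&\le E_\beta(T)+m\eta\,\sup_t\int(1+|z|)\,d\mu_t .
\end{align*}

Now $|\phi-\min_j(Q_j-u_j)|\le\eta\log m$. By \eqref{ends} and Minkowski's inequality, $e^{\beta t}Q_j^{1/2}$ differs from $|z-\Sg(t)\xi_j|$ by at most $\eta$ for $t\in\{0,T\}$. Letting $\eta\to0$ therefore gives
\[
\int\min_j\big(e^{-2\beta T}|z-\Sg(T)\xi_j|^2-u_j\big)\,d\mu_T\le\int\min_j\big(|z-\xi_j|^2-u_j\big)\,d\mu_0+E_\beta(T).
\]
Add $\sum_j\nu_ju_j$ to both sides and take the supremum over $u$. By Kantorovich duality, this is the claimed inequality.

(ii) Suppose that $E_a(1)\le0$. Then $E_a$ is finite on $[0,1]$. By narrow continuity, every $\mu_s$ is concentrated on $\overline{D(f)}=\Y_a$. The proof of (i), applied on $[s,1]$ with $\nu=\mu_s$, shows that $E_a(1)-E_a(s)\ge0$. Hence $E_a(s)\le0$ for all $s$, and (i) with $\nu=\mu_0$ gives $\mu_s=\Sg(s)_\#\mu_0$.

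Conversely, suppose that $\mu_t=\Sg(t)_\#\mu_0$. The solution $y$ starting from a point of $D(f)$ is strong, so
\[
e^{-2a}|y(1)|^2-|y(0)|^2=2\int_0^1e^{-2at}\big(\scal{y}{f(y)}-a|y|^2\big)\,dt .
\]
Integrate with respect to $\mu_0$. The Fubini-Tonelli theorem applies because the positive part of the integrand is integrable, and it gives $E_a(1)=0$.
\end{proof}

\section{Infinite-dimensional moment-SOS hierarchy}\label{sec:sos}

In a Hilbert space, the Liouville inequality becomes polynomial when it is written with squared distances, whatever the operator. Let $f$ be locally quasi-dissipative in $\Hs$ and let $K\subset\Y_\beta$ be non-empty and compact. Let $c(s,z)$ be a polynomial in $s\in\R$ and in finitely many continuous linear functionals of $z$. We consider the problem
\[
J:=\min_{y_0\in K}c\big(|\Sg(1)y_0|^2,\Sg(1)y_0\big).
\]

\subsection{Polynomials and moments}

Choose a dense sequence $(x_i,v_i)_{i\ge1}$ in $\{(x,v)\in f:a(x)\le\beta\}$. By the Gram-Schmidt process, choose an orthonormal basis whose linear span contains all $x_i$, all $v_i$ and the functionals appearing in $c$. Denote the coordinates by $z_1,z_2,\dots$, and let $R$ bound the norms of all trajectories starting in $K$.

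We treat $s$ as an independent variable. The set
\[
B:=\{(s,z):\ R^2-s\ge0,\quad s-z_1^2-\dots-z_d^2\ge0\ \text{ for all }d\ge0\}
\]
is compact and metrizable in the product topology. By the Stone-Weierstrass theorem, its compact subset $\hat K:=\{(|z|^2,z):z\in K\}$ can be described by countably many additional polynomial inequalities. We fix such a description. On $B$, the polynomial
\[
q_i:=s-2\scal{z}{x_i}+|x_i|^2
\]
takes its values in $[0,(R+|x_i|)^2]$.

\subsection{Moment-SOS hierarchy}

The unknowns are linear functionals $\ell^0,\ell^1$ on $\R[s,z]$ and $\ell$ on $\R[t,s,z]$, with $\ell^0(1)=\ell^1(1)=\ell(1)=1$. We impose two countable families of constraints.
\begin{itemize}
\item The finite moment matrices of $\ell^0,\ell^1,\ell$ are positive semidefinite, and so are their finite localizing matrices for the inequalities defining $\hat K$, $B$ and $[0,1]\times B$ respectively.
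\item For every $d$ and every rational polynomial $\psi(t,q_1,\dots,q_d)$ that is non-decreasing in each $q_i$ on the box $[0,1]\times\prod_{i\le d}[0,(R+|x_i|)^2]$,
\begin{equation}\label{mom}
\ell^1(\psi(1,q))-\ell^0(\psi(0,q))\le\ell\Big(\partial_t\psi+2\sum_i\partial_{q_i}\psi\,\big(\beta q_i+\scal{z-x_i}{v_i}\big)\Big).
\end{equation}
\end{itemize}
Enumerate these constraints in any order, and let $J_N$ be the infimum of $\ell^1(c)$ under the first $N$ of them. This is a finite-dimensional semidefinite program.

\begin{theorem}\label{thm:sos}
The sequence $J_N$ is non-decreasing and converges to $J$.
\end{theorem}

\begin{proof}
Monotonicity is clear. By \eqref{benilan} and the chain rule in the proof of Lemma \ref{lem:cons}, the initial, terminal and occupation moments of any trajectory starting in $K$ satisfy \eqref{mom}. Hence $J_N\le J$.

The three quadratic modules are Archimedean, since each variable is bounded in them. So the pseudo-moment of each monomial is bounded uniformly for large $N$. A diagonal argument applied to near-minimizers gives functionals that satisfy all the constraints, with $\ell^1(c)=\lim_NJ_N$.

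A linear functional that is non-negative on an Archimedean quadratic module of a unital commutative real algebra is represented by a measure on the associated positivity set \cite{jac,gkm}. We obtain probability measures $\nu^0,\nu^1,\nu$ on $\hat K$, $B$ and $[0,1]\times B$. For these measures, \eqref{mom} extends to all $\C^1$ functions $\psi$ that are non-decreasing in each $q_i$. Indeed, $\psi+\epsilon\sum_iq_i$ can be approximated in $\C^1$ on the box by rational polynomials.

Identify $(s,z)\in B$ with $\tilde z:=(z,\sqrt{s-|z|^2})\in\Hs\times\R$, so that $q_i=|\tilde z-(x_i,0)|^2$ and $\hat K=K\times\{0\}$. The operator
\[
\tilde f:=\{((x_i,0),(v_i,0)):i\ge1\}
\]
is quasi-dissipative in $\Hs\times\R$ with constant $\beta$. By density, $(\Sg(t)y_0,0)$ is a mild solution for $\tilde f$ whenever $y_0\in K$.

Let $\phi$, given by $\psi(t,r)$, be a radial test function for $\tilde f$ on $[0,1]$ with $\Lo\phi\le0$. Use \eqref{mom} with $r_i=\sqrt{q_i+\epsilon}$. The integrand on the right is
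\[
\partial_t\psi+\sum_i\partial_{r_i}\psi\,\frac{\beta q_i+\scal{z-x_i}{v_i}}{\sqrt{q_i+\epsilon}} .
\]
As $\epsilon\to0$, it stays bounded and converges pointwise to a function not exceeding $\Lo\phi$. Hence the pair $\nu^0,\nu^1$ satisfies \eqref{order} for $\tilde f$ and $T=1$. By the proof of Theorem \ref{thm:main}, $\nu^1$ is the image of $\nu^0$ under $(y_0,0)\mapsto(\Sg(1)y_0,0)$. Therefore $\ell^1(c)=\int c\,d\nu^1\ge J$.
\end{proof}

\section{A dissipative equation with a relaxation gap}\label{sec:gap}

We show that the energy inequality of Theorem \ref{thm:energy} does not follow from the Liouville equation.

\begin{theorem}\label{thm:gap}
There are a separable Hilbert space, a negative self-adjoint operator $A$ with compact resolvent, and a single-valued maximal operator $f=A+g$, with $a=0$, $D(f)=D(A)$ and $f(0)=0$, for which a cylindrical solution satisfies
\[
\mu_0=\delta_0,\qquad\mu_1\{|z|>1/2\}=1.
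\]
All the measures $\mu_t$ are concentrated on $D(f)$ and supported in one compact set.
\end{theorem}

The constant curve $\delta_0$ is another solution, so both uniqueness and the $W_2$ estimate fail.

The construction starts from a non-zero solution, with zero initial value, of an infinite chain of scalar equations, in the spirit of Tychonoff's example for the heat equation. We then spread each component over many orthogonal directions. This is a standard way to separate weak integrability from integrability in norm, see e.g.\ \cite{dg}.

\begin{lemma}\label{lem:chain}
There are positive numbers $\lambda_n$ increasing to infinity and functions $r_n\in\C^1_c(\R)$, $n\ge0$, such that, with $b_n:=\frac14\sqrt{\lambda_n\lambda_{n+1}}$,
\begin{equation}\label{chain}
\dot r_n=-\lambda_nr_n+b_nr_{n+1},\qquad r_n=0\text{ on }(-\infty,0],\qquad|r_n|\le2^{1-n}.
\end{equation}
Moreover $r_0>1/2$ on $[3/4,1]$, and for almost every $t$ only finitely many $r_n(t)$ are non-zero.
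\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
{\it The operator.} Choose integers $M_n\ge\max(2,4^n\|\dot r_n\|_\infty^2)$ for $n\ge1$. Consider the rooted tree in which each vertex of level $n$ has $M_{n+1}$ children. Let $I_n$ be the set of vertices of level $n$, and $\mathrm{ch}(i)$ the set of children of $i$. Put $\Hs:=\ell^2(\bigcup_nI_n)$, and let $P_n$ be the projection onto level $n$. For $i\in I_n$ define
\[
(Az)_i:=-\lambda_nz_i,\qquad g(z)_i:=b_n\Big(\max_{j\in\mathrm{ch}(i)}z_j+\min_{j\in\mathrm{ch}(i)}z_j\Big)
\]
on $D(A)=\{z:\sum_n\lambda_n^2|P_nz|^2<\infty\}$.

Let $z,z'\in D(A)$ and $u=z-z'$. The maximum and minimum are $1$-Lipschitz and the sets $\mathrm{ch}(i)$ are disjoint, so
\[
|P_n(g(z)-g(z'))|\le\tfrac12\sqrt{\lambda_n\lambda_{n+1}}\,|P_{n+1}u|.
\]
Using $\lambda_n\le\lambda_{n+1}$ for the first bound and the Cauchy-Schwarz inequality for the second, we get
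\[
|g(z)-g(z')|\le\tfrac12|Au|,\qquad\scal{u}{g(z)-g(z')}\le-\tfrac12\scal{u}{Au}.
\]
The second bound shows that $f=A+g$ satisfies \eqref{qd} with $a=0$. By the first, for $h>0$ and $\zeta\in\Hs$ the map $u\mapsto\zeta+hg((I-hA)^{-1}u)$ is a $\frac12$-contraction of $\Hs$. Its fixed point $u$ gives a solution $z=(I-hA)^{-1}u$ of $z-hf(z)=\zeta$. So $f$ is maximal.

{\it The measures.} Let $(i_n)_{n\ge0}$ be a random branch starting from the root, each child being chosen uniformly. Then $i_n$ is uniform on $I_n$. Let $\tau$ be independent of the branch and uniform on $[0,1/4]$. With $\mathbf e_i$ the basis vectors, define $\mu_t$ as the law of
\[
Y(t):=\sum_{n\ge0}r_n(t-\tau)\,\mathbf e_{i_n}.
\]
The paths of $Y$ are continuous, so $\mu_t$ is narrowly continuous. They stay in the compact set $\{z:|P_nz|\le2^{1-n}\text{ for all }n\}$, and they satisfy $Y(0)=0$ and $|Y(1)|>1/2$.

For each $t$ the sum is almost surely finite, so $\mu_t(D(f))=1$. Among the children of $i_n$, of which there are at least two, only $i_{n+1}$ can carry a non-zero coordinate. Hence $g(Y(t))_{i_n}=b_nr_{n+1}(t-\tau)$, while $g(Y(t))$ vanishes off the branch. By \eqref{chain}, almost surely,
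\begin{equation}\label{fY}
f(Y(t))=\sum_n\dot r_n(t-\tau)\,\mathbf e_{i_n}.
\end{equation}

{\it The Liouville equation.} For $\zeta\in\Hs$, let $\Theta_\zeta:=\sum_n\|\dot r_n\|_\infty|\zeta_{i_n}|$. For $n\ge1$ we have $\mathbb E|\zeta_{i_n}|\le|\zeta|(\#I_n)^{-1/2}\le|\zeta|M_n^{-1/2}$. Therefore
\[
\mathbb E\,\Theta_\zeta\le(\|\dot r_0\|_\infty+1)\,|\zeta|<\infty .
\]
Almost surely, $t\mapsto\scal{\zeta}{Y(t)}$ is thus of class $\C^1$, with derivative bounded by $\Theta_\zeta$. By \eqref{fY}, this derivative equals $\scal{\zeta}{f(Y(t))}$ for almost every $t$. This proves \eqref{scalar} for $w=f$, extended by zero outside $D(f)$.

A cylindrical function $\phi$ involves finitely many vectors $\zeta$. Applying the chain rule to $\phi(t,Y(t))$ and taking expectations gives \eqref{liouville}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Dissipativity alone does not make the cylindrical Liouville equation an exact relaxation. For maximal operators in Hilbert spaces, what is missing is one energy inequality. Testing with increasing functions of distances gives a relaxation that is exact in every separable Banach space, for locally quasi-dissipative operators and any initial distribution on the domain of the flow.

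We have proved no convergence rate for the hierarchy and have not tested it numerically. Its efficiency will depend on the choice of the pairs $(x_i,v_i)$. Equations with a control input are not treated here.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:cons}}

Suppose first that a continuous curve $y$ satisfies B\'enilan's inequality
\begin{equation}\label{benilan}
|y(t)-x|-|y(s)-x|\le\int_s^tG_{x,v}(y(\tau))\,d\tau\quad\text{for all }s\le t\text{ and }(x,v)\in f.
\end{equation}
Then $r_i(t):=|y(t)-x_i|$ is continuous and of bounded variation, with $dr_i\le G_{x_i,v_i}(y)\,dt$. Since $\partial_{r_i}\psi\ge0$, the chain rule for continuous functions of bounded variation gives
\[
\phi(T,y(T))-\phi(0,y(0))\le\int_0^T\Lo\phi(t,y(t))\,dt.
\]
So any mixture of such curves is an integral solution.

(i) It suffices to check \eqref{benilan} for mild solutions. In Definition \ref{def:mild}, write $d_k:=x_k-x_{k-1}-h_kv_k$. By \eqref{major},
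\[
|x_{k-1}+d_k-x|=|x_k-x-h_kv_k|\ge|x_k-x|-h_kG_{x,v}(x_k).
\]
Sum over the indices with $s<t_k\le t$ and let $\epsilon\to0$. Since $G_{x,v}$ is upper semicontinuous and bounded on bounded sets, Fatou's lemma gives \eqref{benilan}.

(ii) We use the superposition principle \cite[Theorem 7.1]{at}. It states that a weakly continuous probability solution of the continuity equation in $\R^\N$, for a Borel field with integrable components, is the family of time marginals of a probability measure on componentwise absolutely continuous integral curves of the field.

Take a separating sequence $\pi_j\in\X^*$. The map $\iota=(\pi_j)_j:\X\to\R^\N$ is continuous and injective, so it has a Borel range and a Borel inverse. Apply the principle to $\iota_\#\mu_t$ and the field $\iota w(t,\iota^{-1}\cdot)$.

For almost every curve $\gamma$, we have $\gamma(t)\in\iota\X$ for $t=0$ and for almost every $t$, and $w(t,\iota^{-1}\gamma(t))$ is Bochner integrable. The curve
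\[
y(t):=\iota^{-1}\gamma(0)+\int_0^tw(s,\iota^{-1}\gamma(s))\,ds
\]
then satisfies $\iota y=\gamma$. So $y(t)$ has law $\mu_t$, and $\dot y\in f(y)$ almost everywhere. Computing left derivatives and using \eqref{major}, we find $\frac{d}{dt}|y-x|=-[y-x,-\dot y]\le G_{x,v}(y)$ almost everywhere. This proves \eqref{benilan}.

(iii) The left-hand side of \eqref{ineq} passes to the limit. The function $\Lo\phi$ is bounded and upper semicontinuous, so $\limsup_n\int\Lo\phi\,d\mu^n_t\le\int\Lo\phi\,d\mu_t$ for each $t$. Fatou's lemma concludes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:avg}}

Let $M:=1+\max|y|$, let $\omega$ be the modulus of continuity of $y$, and let $\delta\in(0,1]$. First fix $(\hat x,\hat v)\in f$ with $a(\hat x)\le\beta$ and $|\hat x-y(0)|\le\delta$.

Next take $\epsilon<\min(\delta,T)$ and a scheme as in Definition \ref{def:mild}. Stop it at the last index $n$ with $t_n\le T$, and replace $(x_0,v_0)$ by $(\hat x,\hat v)$. With $d_k:=x_k-x_{k-1}-h_kv_k$, we have
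\[
T-\epsilon<t_n\le T,\qquad|x_k-y(t_k)|\le\delta,\qquad|x_k|\le M,\qquad\sum_{k=1}^n|d_k|\le3\delta.
\]

{\it The weights.} Let $Z_s$ be the continuous-time Markov chain that starts at $n$, jumps from $k$ to $k-1$ at rate $1/h_k$, and is absorbed at $0$. Put $p_k(t):=\mathbb P(Z_{T-t}=k)$. Then $p_n(T)=1$, and Kolmogorov's equation reads
\begin{equation}\label{kolm}
\sum_{k=0}^n\dot p_ku_k+\sum_{k=1}^n\frac{p_k}{h_k}(u_{k-1}-u_k)=0\quad\text{for all }u\in\R^{n+1}.
\end{equation}
The mean time spent at $k\ge1$ is $h_k$. The absorption time $\sigma$ has mean $t_n$ and variance $\sum_kh_k^2\le\epsilon$. Hence
\begin{equation}\label{occ}
\int_0^Tp_k\le h_k\quad(k\ge1),\qquad\int_0^Tp_0=\mathbb E(T-\sigma)_+\le2\sqrt\epsilon .
\end{equation}
Taking $u_k=t_k$ in \eqref{kolm} and integrating in time gives
\begin{equation}\label{start}
\sum_kp_k(0)\,t_k=t_n-T+\int_0^Tp_0\le2\sqrt\epsilon .
\end{equation}

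{\it The differential inequality.} Let $C:=2M+3$. For $k\ge1$, the function $s\mapsto|z-x_k+sv_k|^q$ is convex, and $z-x_k+h_kv_k=z-x_{k-1}-d_k$. Therefore
\[
q|z-x_k|^{q-1}[z-x_k,v_k]\le\frac{|z-x_{k-1}|^q-|z-x_k|^q}{h_k}+C\frac{|d_k|}{h_k}(1+|z|)^{q-1}.
\]
For $k=0$, the left-hand side is at most $C|\hat v|(1+|z|)^{q-1}$. Multiply by $p_k$, sum over $k$, and use \eqref{kolm} with $u_k=|z-x_k|^q$. This proves \eqref{transport} with
\[
\theta:=C\Big(p_0|\hat v|+\sum_{k\ge1}\frac{p_k|d_k|}{h_k}\Big).
\]
By \eqref{occ}, $\int_0^T\theta\le C(2\sqrt\epsilon\,|\hat v|+3\delta)$.

{\it The end points.} At $t=T$, the sum in \eqref{ends} is at most $(\delta+\omega(\epsilon))^2$. At $t=0$, the indices with $t_k>\epsilon^{1/4}$ have total weight at most $2\epsilon^{1/4}$ by \eqref{start}. So the sum is at most $(\delta+\omega(\epsilon^{1/4}))^2+8M^2\epsilon^{1/4}$.

The pair $(\hat x,\hat v)$ does not depend on $\epsilon$. Choosing first $\delta$ and then $\epsilon$ small enough completes the proof. \qed

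\subsection*{Proof of Lemma \ref{lem:chain}}

Define recursively
\[
L_n:=2^{-n}\prod_{j<n}(N_j+1)^{-1},\qquad\lambda_n:=2^{10n}L_n^{-2},\qquad N_n:=\lambda_nL_n .
\]
Then $L_0=\lambda_0=N_0=1$, each $N_n$ is a positive integer, and $L_{n+1}\le L_n/4$. With $\{\cdot\}$ denoting the fractional part, let
\[
\kappa_n(t):=\frac{e^{-\{\lambda_nt\}}}{(1-e^{-1})L_n}\,\mathbf 1_{[0,L_n)}(t).
\]
This is a probability density bounded by $2/L_n$. The distribution $\alpha_n:=\dot\kappa_n+\lambda_n\kappa_n$ consists of the jumps of $\kappa_n$. It is a signed measure with $N_n+1$ atoms in $[0,L_n]$, and its total variation is at most $2(N_n+1)/L_n\le4\lambda_n$.

Let $U_j$ be independent random variables with densities $\kappa_j$, and let $\rho_n$ be the density of $\sum_{j\ge n}U_j$. Then $\rho_n=\kappa_n*\rho_{n+1}$ is continuous, bounded by $2/L_n$ and supported in $[0,2L_n]$. It satisfies $\dot\rho_n+\lambda_n\rho_n=\alpha_n*\rho_{n+1}$, so it is of class $\C^1$. Set
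\[
r_0:=\rho_0,\qquad r_n:=\frac{\alpha_0*\dots*\alpha_{n-1}*\rho_n}{b_0\cdots b_{n-1}} .
\]
These functions solve the differential equations in \eqref{chain} and vanish on $(-\infty,0]$. Moreover,
\[
|r_n|\le\frac2{L_n}\prod_{j<n}\frac{4\lambda_j}{b_j}=\frac{2\cdot16^n}{L_n\sqrt{\lambda_n}}=2^{1-n}.
\]

The support of $r_n$ is covered by $\prod_{j<n}(N_j+1)$ intervals of length $2L_n$, so its Lebesgue measure is at most $2^{1-n}$. By the Borel-Cantelli lemma, almost every $t$ belongs to finitely many of these supports.

Finally, $\rho_1$ is a probability density on $[0,1/2]$ and $\kappa_0\ge1/(e-1)$ on $[0,1)$. Hence $r_0=\kappa_0*\rho_1\ge1/(e-1)>1/2$ on $[3/4,1]$. \qed

\end{document}
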